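\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}

\newcommand{\B}{\mathbb{B}}
\newcommand{\dS}{\mathrm{dS}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Perfect Binary Codes for $t \ge 2$ Deletions\\ Exist Exactly up to Length $2t+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the parameters of all perfect binary deletion codes.
For $n \ge t \ge 1$, a perfect binary $t$-deletion code of length $n$ exists
if and only if $t=1$ or $n \le 2t+2$.
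In particular, the hypothesis of the asymptotic optimality theorem of Mori and Hagiwara
holds only for $t=1$, and a perfect binary code for two or more deletions has at most four codewords.
\end{abstract}

\section{Introduction}\label{sec:1}
The theory of deletion codes goes back to Levenshtein \cite{lev66}.
For fixed $t$, he bounded the size of a binary $t$-deletion code of length $n$
by $(1+o(1))\,t!\,2^n/n^t$, and he showed that Varshamov--Tenengolts (VT) codes meet this bound when $t=1$.
His lower bound, of order $2^n/n^{2t}$, has since been raised for $t \ge 2$
by a logarithmic factor \cite{alon} and by a polynomial factor \cite{engad}.

Levenshtein later proved that VT codes are perfect:
the sets of subsequences of length $n-1$ of the codewords partition the whole space \cite{lev92}.
Perfect codes for several deletions have been constructed from combinatorial designs
when the length is small and the alphabet is allowed to grow \cite{bours,mahmoodi,chee}.
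Over the binary alphabet, no infinite family has been found for any fixed $t \ge 2$.

Mori and Hagiwara \cite{mori} proved that such a family would meet Levenshtein's upper bound asymptotically.
They posed the existence of perfect binary $t$-deletion codes of length $n$ as an open problem.
For $t=2$, their computer search found perfect codes for $n \le 6$ and none for $n=7$.
Lenz, Rashtchian, Siegel and Yaakobi \cite{lenz} obtained the same asymptotic lower bound on the size
for every code whose deletion spheres cover the space, whether or not they are disjoint.

The strongest information on existence that we know of comes from Cullina and Kiyavash \cite{cullina},
who lowered the constant in Levenshtein's upper bound for $t \ge 3$.
Together with \cite{mori}, their bound implies that each $t \ge 3$ admits only finitely many perfect codes.
This argument does not say which lengths occur, and it says nothing about $t=2$.

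This paper solves the existence problem for every $n$ and $t$.
For $t \ge 2$, perfect binary codes exist exactly when $n \le 2t+2$.
For greater lengths, every $t$-deletion code fails to cover some sequence
that has at most $t+2$ pairs of equal adjacent symbols.
The proof does not use a computer.
As in \cite{cullina}, we exploit the fact that a deletion code also corrects mixtures of insertions and deletions;
a similar device underlies Tits' inequality for Steiner systems \cite{tits}.
Instead of counting outputs, we apply this fact to individual sequences that are close to alternating.

\section{Notation and Preliminaries}\label{sec:2}
We keep the basic notation of \cite{mori}.
Let $\B=\{0,1\}$, let $\#S$ be the cardinality of a set $S$,
and let $\|\bx\|$ be the number of runs of a binary sequence $\bx$.
We write $\by \preceq \bx$ if $\by$ is a subsequence of $\bx$.
For $\bx\in\B^n$, the \textit{deletion sphere} is
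$\dS^t(\bx) := \{\by\in\B^{n-t} \mid \by\preceq\bx\}$.
All codes are binary, and $[a,b]$ denotes an interval of integers.

\begin{definition}[Perfect codes]
Let $n \ge t \ge 1$.
A set $C\subset\B^n$ is a \textbf{$t$-deletion code} if the spheres $\dS^t(\bx)$, $\bx\in C$, are pairwise disjoint.
The elements of these spheres are said to be \textbf{covered} by $C$.
The code is \textbf{perfect} if it covers all of $\B^{n-t}$.
\end{definition}

Let $M^t(n)$ be the largest size of a $t$-deletion code of length $n$.
We write $f\sim g$ if $f/g\to1$, and $f\lesssim g$ if $\limsup f/g\le1$.
Three known results form the background of our theorem. Only the first is used in its proof.

\begin{fact}[\cite{lev92}]\label{fact:VT}
For every $n\ge1$, the VT code
$\{\bx\in\B^n \mid \sum_i i x_i\equiv0 \pmod{n+1}\}$
is a perfect $1$-deletion code.
\end{fact}

\begin{fact}[\cite{mori}]\label{fact:MH}
Fix $t$, and suppose that perfect $t$-deletion codes $C_n$ of length $n$ exist for infinitely many $n$.
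Along these lengths,
$$
\#C_n\sim M^t(n)\sim \frac{t!\,2^n}{n^t}.
$$
\end{fact}

\begin{fact}[{\cite[Theorem 2]{cullina}}]
For fixed $t$,
$$
M^t(n)\lesssim \frac{t!\,2^n}{n^t}\,\min_{0\le b\le t}\frac{2^b}{\binom{t}{b}}.
$$
\end{fact}

The minimum is less than $1$ exactly when $t\ge3$.
Our main result removes the assumption from Fact \ref{fact:MH} by deciding, length by length, when it holds.

\begin{theorem}\label{thm:main1}
Let $n\ge t\ge1$.
\begin{enumerate}
\item A perfect binary $t$-deletion code of length $n$ exists if and only if $t=1$ or $n\le 2t+2$.
\item If $t\ge2$, every perfect binary $t$-deletion code has at most four codewords,
and for each $n\in[t,2t+2]$ there is one of length $n$ with exactly $M^t(n)$ codewords.
\end{enumerate}
\end{theorem}

We prove it at the end of \S\ref{sec:4}, after preparing lemmas in \S\ref{sec:3} and \S\ref{sec:4}.

Some further notation is needed.
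The distance $d(\bx,\by)$ is the least number of insertions and deletions that turn $\bx$ into $\by$.
It equals the sum of the two lengths minus twice the length of a longest common subsequence.
It is a metric, it is unchanged by adding a common prefix or suffix, and
$d(\bx'\bx'',\by'\by'')\le d(\bx',\by')+d(\bx'',\by'')$.
Distinct codewords of a $t$-deletion code are at distance at least $2t+2$.

A \textit{repeat} is a pair of equal adjacent symbols; repeats are numbered from the left.
A sequence without repeats is \textit{alternating}.
To \textit{cut} a sequence at a repeat is to split it between the two symbols of that repeat.

Multisets of integers are written as nondecreasing lists, as in $X=(x_1,x_2,\dots)$ or $Y=(y_1,y_2,\dots)$.
Their size, sum $+$, difference $-$ and inclusion $\subset$ take multiplicities into account,
and $u^a$ stands for $a$ copies of $u$.
Given a symbol $\alpha\in\B$ and a multiset $U$ in $[1,\rho]$,
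let $\bw_\rho(U)$ be the sequence that starts with $\alpha$, has $\rho$ runs,
and whose $u$-th run has length one plus the multiplicity of $u$ in $U$.
Thus the $i$-th repeat of $\bw_\rho(U)$ lies in run $u_i$.

\section{Lemmas}\label{sec:3}
The lemmas of this section concern individual sequences and involve no code.
For a nonempty sequence $\bx$ with $\rho$ runs and $s$ repeats, put
$$
I(\bx):=\{\rho,\rho+2,\dots,\rho+2s\}.
$$

\begin{lemma}\label{lem:alt}
Let $\bx$ and $\bx'$ start with the same symbol and have $s$ and $s'$ repeats, respectively.
\begin{enumerate}
\item If $I(\bx)\cap I(\bx')\ne\emptyset$, then $d(\bx,\bx')\le s+s'$.
\item If $\max I(\bx)=\min I(\bx')$, then $\bx\preceq\bx'$.
\end{enumerate}
\end{lemma}
\begin{proof}
A repeat can be removed by deleting one of its symbols, which preserves the number of runs,
or by inserting the opposite symbol into it, which adds two runs.
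So for every $L\in I(\bx)$, we can turn $\bx$ by $s$ operations
into the alternating sequence of length $L$ with the same first symbol.
This proves (1).
Only insertions are used for $L=\max I(\bx)$, and only deletions for $L=\min I(\bx)$.
This proves (2).
\end{proof}

For the rest of this section, fix $\alpha\in\B$ and integers $t,j,k,r,R$ with
\begin{equation}\label{eq:par}
t\ge2,\quad j\ge2,\quad k\ge0,\quad j+k=t+2,\quad r\ge k+3,\quad R=r+2j-2.
\end{equation}
Note that $R\ge t+j+3\ge7$.
Fix also a multiset $H=(h_1,\dots,h_k)$ in $[2,R-1]$.
The letter $Y$ will denote a multiset of size $j$ in $[1,r]$, with the conventions $y_0:=1$ and $y_{j+1}:=r$.

\begin{definition}
An integer $v$ is \textbf{$i$-free} if $v+2(i-1)\notin H$.
The multiset $Y$ is \textbf{free} if $y_i$ is $i$-free for every $i\in[1,j]$.
\end{definition}

\begin{lemma}\label{lem:embed}
We have $\bw_r(Y)\preceq\bw_R(H)$ if and only if $Y$ is not free.
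\end{lemma}
\begin{proof}
Suppose that $y_i+2(i-1)=h_b$.
Cut $\bw_r(Y)=\by'\by''$ at its $i$-th repeat and $\bw_R(H)=\bc'\bc''$ at its $b$-th repeat.
Corresponding pieces start with the same symbol, since $y_i\equiv h_b \pmod 2$. Moreover,
\begin{align}
\max I(\by')&=y_i+2(i-1)=h_b=\min I(\bc'),\label{eq:cut1}\\
\max I(\by'')&=r-y_i+1+2(j-i)=R-h_b+1=\min I(\bc'').\label{eq:cut2}
\end{align}
Lemma \ref{lem:alt} gives $\by'\preceq\bc'$ and $\by''\preceq\bc''$.

Suppose that $Y$ is free, and embed $\bw_r(Y)$ into $\bw_R(H)$ greedily from the left.
Each change of symbol advances the embedding by one run.
By induction on $i$, the first symbol of the $i$-th repeat is sent to run $y_i+2(i-1)$.
That run has length one, so the repeat advances the embedding by two runs.
The last symbol would be sent to run $r+2j>R$. Hence there is no embedding.
\end{proof}

For $a\in[0,j]$, define
$$
\bz_a(Y):=\bw_{r+2}(y_1,\dots,y_a,\;y_{a+1}+2,\dots,y_j+2).
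$$

\begin{lemma}\label{lem:near}
\begin{enumerate}
\item Let $X\supset Y$ be a multiset of size $j+t$ in $[1,r]$.
If $X-Y$ has an element in $[y_a,y_{a+1}]$, then $d(\bz_a(Y),\bw_r(X))\le t$.
\item Let $y_i+2(i-1)=h_b$, and put $\lambda:=i+b-2\in[0,t]$.
If $\lambda\ge1$, then $d(\bz_{i-1}(Y),\bw_R(H))\le t$.
If $\lambda\le t-1$, then $d(\bz_i(Y),\bw_R(H))\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $e$ be such an element.
By $t-1$ deletions, $\bw_r(X)$ becomes $\bw_r(y_1,\dots,y_a,e,y_{a+1},\dots,y_j)$.
Inserting the opposite symbol into the $(a+1)$-th repeat gives $\bz_a(Y)$.

(2) Let $\by',\by'',\bc',\bc''$ be as in (\ref{eq:cut1}) and (\ref{eq:cut2}).
For $a\in\{i-1,i\}$, cut $\bz_a(Y)=\bz'\bz''$ at its $i$-th repeat.
The pieces $\bz',\bz'',\bc',\bc''$ have $i-1$, $j-i$, $b-1$, $k-b$ repeats, which add up to $t$.
By Lemma \ref{lem:alt}, it suffices to show that $I(\bz')$ meets $I(\bc')$ and that $I(\bz'')$ meets $I(\bc'')$.

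For $a=i-1$, we have $I(\bz')=I(\by')+2$ and $I(\bz'')=I(\by'')$.
The second intersection is nonempty by (\ref{eq:cut2}).
The first contains $h_b$ if $i>1$, and $h_b+2$ if $b>1$.
One of these holds when $\lambda\ge1$.

For $a=i$, we have $I(\bz')=I(\by')$ and $I(\bz'')=I(\by'')+2$.
The first intersection is nonempty by (\ref{eq:cut1}).
The second contains $R-h_b+1$ if $i<j$, and $R-h_b+3$ if $b<k$.
One of these holds when $\lambda\le t-1$.
\end{proof}

Put $p_0:=1$ and $q_{j+1}:=r$.
For $i\in[1,j]$, let $p_i$ be the least $i$-free integer that is at least $p_{i-1}$,
and let $q_i$ be the greatest $i$-free integer that is at most $q_{i+1}$.
Since $1,R\notin H$, we have $p_1=1$ and $q_j=r$. Define
$$
J_i:=[p_{i-1},q_{i+1}],\qquad A_i:=\{v\in J_i\mid v\text{ is $i$-free}\}.
$$

\begin{lemma}\label{lem:ranges}
\begin{enumerate}
\item $\#A_i\ge r-k\ge3$, $p_i=\min A_i$ and $q_i=\max A_i$.
In particular, $p_i+2\le q_i$, and the intervals $J_i$ cover $[1,r]$.
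\item If $Y$ is free, then $y_i\in A_i$ for every $i$.
\item If $h_b\in[3,R-2]$, then there are $i$ and $v\in J_i$ with $v+2(i-1)=h_b$ and $1\le i+b-2\le t-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Assign an index $l(v)$ to each $v\in[1,r]\setminus A_i$ as follows.
If $v<p_{i-1}$, take the $l<i$ with $p_{l-1}\le v<p_l$.
Otherwise, if $v>q_{i+1}$, take the $l>i$ with $q_l<v\le q_{l+1}$.
Otherwise, take $l=i$.
Then $v$ is not $l(v)$-free, and $l(v)$ is nondecreasing in $v$.
So $v\mapsto v+2(l(v)-1)$ is an injection into $H$, and $\#A_i\ge r-k$.
The other claims follow from the definitions.

(2) Induction from the left gives $y_i\ge p_i$, and induction from the right gives $y_i\le q_i$.

(3) Put $J_i^*:=J_i+2(i-1)$.
We have $1\in J_1^*$ and $R\in J_j^*$, and by (1) the left end of $J_{i+1}^*$ lies in $J_i^*$.
So $h_b$ belongs to some $J_i^*$.
If $h_b\in J_1^*=[1,q_2]$, then also $h_b\in J_2^*=[3,q_3+2]$.
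In the same way, $h_b\in J_j^*$ implies $h_b\in J_{j-1}^*$.
For $j\ge3$ we can therefore take $1<i<j$, which gives the required inequalities.
For $j=2$ we have $k=t$, and both values of $i$ are available.
Take $i=2$ if $b<t$, and $i=1$ if $b=t$.
\end{proof}

\section{Analysis on the Existence of Perfect Deletion Codes}\label{sec:4}
Until Theorem \ref{thm:main2} has been proved, we work under the following assumption and seek a contradiction.
\begin{quote}
(A) We have $t\ge2$ and $n\ge2t+3$, and $C$ is a $t$-deletion code of length $n$
that covers every sequence in $\B^{n-t}$ with at most $t+2$ repeats.
\end{quote}
Choose $\bc\in C$ with the least number $k$ of repeats.
An alternating sequence of length $n-t$ is covered, so $\|\bc\|\ge n-t$ and $k\le t$.
Let $\alpha$ and $\beta$ be the complements of the first and last symbols of $\bc$,
and write $\hat\bx:=\alpha\bx\beta$ for any sequence $\bx$. Put
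$$
j:=t+2-k,\qquad r:=n-2t+k,\qquad R:=n+2-k.
$$
Then (\ref{eq:par}) holds, and $\hat\bc=\bw_R(H)$ for a multiset $H$ of size $k$ in $[2,R-1]$.
We use the notation of \S\ref{sec:3} for these data.

Reversing all codewords preserves (A).
It replaces $v\in[1,r]$ by $r+1-v$, $h\in H$ by $R+1-h$, and $i\in[1,j]$ by $j+1-i$.
We call this symmetry \textit{reflection}.

The sequence $\bw_r(Y)$ has length $n-t+2$, and it ends with $\beta$ because $r\equiv R\pmod 2$.
So it equals $\hat\by$ for some $\by\in\B^{n-t}$ with at most $j\le t+2$ repeats.
By (A), exactly one codeword $\bx$ satisfies $\bw_r(Y)\preceq\hat\bx$.
We call it the \textit{owner} of $Y$.
A \textit{block} is a multiset $X$ such that $\bw_r(X)=\hat\bx$ for some codeword $\bx$, and we identify $X$ with $\bx$.
Every block has size $n+2-r=j+t$. Since $R>r$, the codeword $\bc$ is not a block.

\begin{lemma}\label{lem:blocks}
If $Y$ is not free, then its owner is $\bc$ and no block contains it.
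If $Y$ is free, then exactly one block contains it, and this block is its owner.
Every block $X$ satisfies
\begin{equation}\label{eq:entries}
x_i,x_{i+1},\dots,x_{i+t}\in A_i\qquad(1\le i\le j).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bx\ne\bc$ be a codeword, and let $\hat\bx$ have $k'$ repeats.
The sequences $\hat\bx$ and $\hat\bc$ have the same length, first symbol and last symbol.
So $I(\hat\bx)$ and $I(\hat\bc)$ are progressions of the same parity centered at $n+2$, and they meet.
Lemma \ref{lem:alt} gives $2t+2\le k+k'$, that is, $\|\hat\bx\|\le r$.

Hence $\bw_r(Y)\preceq\hat\bx$ holds exactly when $\hat\bx$ has $r$ runs
and each of them is at least as long as the corresponding run of $\bw_r(Y)$.
This says that $\bx$ is a block containing $Y$.
The first two claims now follow from Lemma \ref{lem:embed}.

For $a\in[0,t]$, the multiset $(x_1,\dots,x_{i-1},x_{i+a},x_{i+t+1},\dots,x_{j+t})$ is contained in $X$, so it is free.
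Lemma \ref{lem:ranges}(2) gives (\ref{eq:entries}).
\end{proof}

We say that \textit{gap $a$ of $Y$ is open} if $d(\bz_a(Y),\hat\bx)\le t$, where $\bx$ is the owner of $Y$.
Lemma \ref{lem:near} gives sufficient conditions for this.

\begin{lemma}\label{lem:exchange}
Let $Y'$ be obtained from $Y$ by replacing $y_i$ with $y_i+2$, where $y_i+2\le y_{i+1}$.
If gap $i-1$ of $Y$ and gap $i$ of $Y'$ are open, then $Y$ and $Y'$ have the same owner.
\end{lemma}
\begin{proof}
Since $\bz_{i-1}(Y)=\bz_i(Y')$, the two owners are at distance at most $2t$.
\end{proof}

For $i\in[1,j]$, let \textit{line $i$} be the family
$$
Y_i(v):=(p_1,\dots,p_{i-1},v,q_{i+1},\dots,q_j),\qquad v\in J_i.
$$
We refer to $Y_i(v)$ as the \textit{point} $v$ of this line. It is free exactly when $v\in A_i$.
A block $X$ \textit{meets} line $i$ if it contains one of its points.
By (\ref{eq:entries}), this happens exactly when $x_l=p_l$ for all $l<i$ and $x_{l+t}=q_l$ for all $l>i$.
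In that case the points owned by $X$ are the entries of its \textit{trace} $(x_i,\dots,x_{i+t})$.
Thus the sets of entries of the traces partition $A_i$.

We give each point $v$ of line $i$ one or more \textit{labels} in $[0,t]$.
If $v$ is owned by a block $X$, its labels are the $a\in[0,t]$ with $v=x_{i+a}$.
If $v$ is owned by $\bc$, its labels are the numbers $i+b-2$ with $v+2(i-1)=h_b$.
Among points with the same owner, labels increase strictly with $v$.
A point is \textit{inner} if it has a label in $[1,t-1]$.
Since $t\ge2$, every block that meets a line owns an inner point of it.

\begin{lemma}\label{lem:line}
Let $v<v'$ be points of the same parity on one line.
If $v$ has a label at least $1$ and $v'$ has a label at most $t-1$, then they have the same owner.
In particular, on every line:
\begin{enumerate}
\item inner points of the same parity have the same owner, so at most two blocks meet the line;
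\item if $\bc$ owns an inner point, then exactly one block meets the line,
and all its inner points have the other parity.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a point of line $i$ has type L if it has a label at least $1$,
and type R if it has a label at most $t-1$. Each point has at least one type.
By Lemma \ref{lem:near}, gap $i-1$ of a point of type L is open, and gap $i$ of a point of type R is open.
So if $u$ has type L and $u+2$ has type R, they have the same owner by Lemma \ref{lem:exchange}.
As labels increase, both points then have both types.

It follows that type L passes from $u$ to $u+2$, and that type R passes from $u+2$ to $u$.
Therefore all of $v,v+2,\dots,v'$ have both types, and they have the same owner.
Statements (1) and (2) are immediate, since $A_i\ne\emptyset$.
\end{proof}

We first exclude the case where $\bc$ is alternating.

\begin{lemma}\label{lem:knonzero}
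We have $k\ge1$.
\end{lemma}
\begin{proof}
Suppose that $k=0$. Then $j=t+2$, every $Y$ is free, and $p_i=1$, $q_i=r$ for all $i$.
For $i\in[1,j-1]$, let $X_i$ be the block containing $1^i+r^{j-i}$.
We claim that $X_i$ contains every $v\in[2,r-1]$.

Suppose that $X_i$ misses such a $v$.
Consider the blocks that contain $F:=1^{i-1}+r^{j-i-1}$, and remove $F$ from each of them.
The resulting multisets have size $t+2$, and every multiset of size two in $[1,r]$ lies in exactly one of them.
Let $Z:=X_i-F$. For $u\ne v$, let $Z_u$ be the one that contains $u$ and $v$.
We have $Z_1\ne Z_r$, since only $Z$ contains both $1$ and $r$.

By Lemma \ref{lem:line}(1), the blocks meeting line $i+1$ are $F+Z$ and $F+Z_1$,
and those meeting line $i$ are $F+Z$ and $F+Z_r$.
So every element of $[1,r]$ missing from $Z$ lies in both $Z_1$ and $Z_r$.
These two share at most one element, and hence $v$ is the only missing one.
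Consequently $Z_u$ has no entries other than $u$ and $v$.

Call $u\ne v$ \textit{heavy} if $Z_u=u^{t+1}+v$.
At most one $Z_u$ contains $v$ twice, so all $u\ne v$ are heavy with at most one exception.
A heavy element occurs only once in $Z$. Moreover:
\begin{quote}
$(*)$ If $u$ is heavy and $u+2\in Z$, then $u+2=r$ and $r$ occurs only once in $Z$.
\end{quote}
Indeed, if the conclusion fails, then $Z-(u,u+2)$ has an element in $[u+2,r]$, so gap $i+1$ of $F+(u,u+2)$ is open.
Gap $i$ of $F+(u,u)$ is open because $Z_u$ contains a third copy of $u$.
Lemma \ref{lem:exchange} then gives $Z=Z_u$, which is false.
By reflection, if $u$ is heavy and $u-2\in Z$, then $u-2=1$.

One of $1$ and $r$ is heavy, and by reflection we may assume that $1$ is.
If $v\ne3$, then $(*)$ gives $Z=(1,3)$.
If $v=3$, then $r\ge4$, and $4$ is not heavy because $2\in Z$.
So $2$ is heavy, and $(*)$ gives $Z=(1,2,4)$.
Both are impossible, as $Z$ has size $t+2\ge4$. The claim is proved.

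For $2\le i\le j-1$, both $X_{i-1}$ and $X_i$ now contain $(1^{i-1},2,r^{j-i})$, so they are equal.
Thus a single block contains $(1^{j-1},2,r^{j-1})$.
This has size $2j-1$, whereas blocks have size $j+t=2j-2$.
\end{proof}

\begin{lemma}\label{lem:inner}
Some element of $H$ lies in $[3,R-2]$. Hence $\bc$ owns an inner point of some line.
\end{lemma}
\begin{proof}
Otherwise, by Lemma \ref{lem:knonzero} and reflection, we may assume that $2\in H$.
Since $R\ge7$, none of $3,4,5$ is in $H$, and so $1,2,3\in A_2$.
Let $X$ own the point $2$ of line $2$.
As $2\notin A_1$, (\ref{eq:entries}) shows that none of $x_1,\dots,x_{t+1}$ equals $2$.
So the trace of $X$ is $(1^t,2)$, and the point $1$ has label $1$.
The point $3$ is owned by another block, whose trace avoids $1$ and $2$, so it has label $0$.
This contradicts Lemma \ref{lem:line}.
The second statement follows from Lemma \ref{lem:ranges}(3).
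\end{proof}

The next lemma spreads the conclusion of Lemma \ref{lem:line}(2) from one line to all of them.

\begin{lemma}\label{lem:single}
There is a block $X$ that is the only block meeting line $i$, for every $i\in[1,j]$.
Its entries $x_2,\dots,x_{j+t-1}$ all have the same parity.
\end{lemma}
\begin{proof}
Call a line \textit{regular} if exactly one block meets it and the inner points of this block have one parity.
By Lemmas \ref{lem:line} and \ref{lem:inner}, some line is regular.

\medskip\noindent
\textit{Case $t\ge3$.}
Let line $i<j$ be regular, with block $X$ and parity $\pi$.
Then $A_i=\{x_i,\dots,x_{i+t}\}$, $x_i=p_i$ and $x_{i+t}=q_i$.
So $X$ meets line $i+1$, where its inner points are $x_{i+2},\dots,x_{i+t}$.
Since $t\ge3$, the entry $x_{i+2}$ has parity $\pi$.

Suppose that $x_{i+t}$ has the other parity.
By Lemma \ref{lem:line}(1), $X$ is then the only block meeting line $i+1$.
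The integer $q_i-2$ is $(i+1)$-free and lies in $J_{i+1}$, so it occurs in the trace of $X$ on line $i+1$.
Being less than $x_{i+t}$, it is one of $x_{i+1},\dots,x_{i+t-1}$.
These have parity $\pi$, a contradiction.
Hence $x_{i+t}$ has parity $\pi$, and no element of $A_i$ except possibly $p_i$ has the other parity.

Suppose that a second block $X'$ meets line $i+1$.
Its inner point $x'_{i+2}$ does not have parity $\pi$, and it lies in $A_i\cap A_{i+1}$ by (\ref{eq:entries}).
So it equals $p_i$, and $p_i$ is $(i+1)$-free.
Then $p_i+2\in A_i$, although it does not have parity $\pi$. This is again a contradiction.

Thus line $i+1$ is regular, with the same block and parity.
By reflection, regularity also passes to line $i-1$ when $i>1$. The lemma follows by induction.

\medskip\noindent
\textit{Case $t=2$.}
A trace has three entries, so a regular line $i$ has $\#A_i\le3$.
Lemma \ref{lem:ranges}(1) gives $r=k+3$.

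Let $k=1$, so that $(j,r,R)=(3,4,8)$ and $J_2=[1,4]$.
By Lemma \ref{lem:inner} and reflection, we may assume that $h_1\in\{3,4\}$.
The codeword $\bc$ owns the inner point $h_1-2$ of line $2$, so only one block meets this line.
If $h_1=3$, its trace is $(2,3,4)$, and the inner points $1$ and $3$ contradict Lemma \ref{lem:line}.
If $h_1=4$, the block is $(1,1,3,4,4)$, and its trace on line $1$ is $(1,1,3)$.
Since $A_1=\{1,2,3\}$, another block has trace $(2,2,2)$ on line $1$.
Its second entry is not in $A_2=\{1,3,4\}$, contrary to (\ref{eq:entries}).

Let $k=2$, so that $(j,r,R)=(2,5,7)$ and $J_1=J_2=[1,5]$.
By reflection, we may assume that line $1$ is regular.
Its block is $X=(1,x_2,x_3,5)$ with $1<x_2<x_3$, and $H$ consists of the two elements of $[2,5]\setminus\{x_2,x_3\}$.
Since $x_2$ and $x_3$ are $2$-free, there are three possibilities.
\begin{itemize}
\item $X=(1,4,5,5)$ and $H=(2,3)$.
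Then $A_2=\{2,3,4,5\}$, so a second block has a trace on line $2$ with entries $2$ and $3$ only.
Its first entry is not in $A_1=\{1,4,5\}$, contrary to (\ref{eq:entries}).
\item $X=(1,3,5,5)$ and $H=(2,4)$.
Then $A_2=\{1,3,4,5\}$, so a second block has a trace on line $2$ with entries $1$ and $4$ only.
As $4\notin A_1$, this trace is $(1,1,4)$.
The inner points $1$ and $5$ of line $2$ contradict Lemma \ref{lem:line}.
\item $X=(1,2,4,5)$ and $H=(3,5)$.
Then $A_2=\{2,4,5\}$, and the conclusion of the lemma holds. \qedhere
\end{itemize}
\end{proof}

It remains to see that this block has too many entries.
The result is a statement about all $t$-deletion codes, which also locates an uncovered sequence.

\begin{theorem}\label{thm:main2}
Let $t\ge2$ and $n\ge2t+3$.
For every binary $t$-deletion code $C$ of length $n$, there is a sequence $\by\in\B^{n-t}$
with $\|\by\|\ge n-2t-2$ that is not covered by $C$.
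\end{theorem}
\begin{proof}
If not, then (A) holds.
Let $X$ be the block of Lemma \ref{lem:single}, and let $\pi$ be the parity of $x_2,\dots,x_{j+t-1}$.
Since $X$ is the only block meeting any line,
\begin{equation}\label{eq:Ai}
A_i=\{x_i,\dots,x_{i+t}\},\qquad x_i=p_i,\qquad x_{i+t}=q_i\qquad(1\le i\le j).
\end{equation}

We first show that no element of $H$ has parity $\pi$.
For elements of $[3,R-2]$, this follows from Lemmas \ref{lem:ranges}(3) and \ref{lem:line}(2).
Suppose that $2\in H$ and $\pi$ is even.
Then $4\notin H$, so $2\in A_2$.
The least element $x_2$ of $A_2$ is even, so $x_2=2$.
This contradicts $x_2\in A_1$. The element $R-1$ is excluded by reflection.

Let $u_1<\dots<u_s$ be the elements of $[1,r]$ of parity $\pi$.
Since $r\ge k+3\ge4$, we have $s\ge2$.
They are $i$-free for every $i$, and the $J_i$ cover $[1,r]$, so they all occur in $X$.
Also $p_i\le u_1$ and $q_i\ge u_s$ for every $i$. By (\ref{eq:Ai}),
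\begin{equation}\label{eq:ends}
x_1=1,\qquad x_2=\dots=x_j=u_1,\qquad x_{t+1},\dots,x_{j+t}\ge u_s.
\end{equation}

We claim that each $u\in\{u_1,\dots,u_{s-1}\}$ occurs at least $j$ times in $X$.
Suppose that its multiplicity is $\mu\in[1,j-1]$.
Put $a:=j-\mu-1$ and $P:=(p_1,\dots,p_a)$.
By (\ref{eq:ends}), all entries of $P$ are less than $u$; note that $a=0$ when $u=u_1$.
The multiset $Y:=P+u^{\mu+1}$ is free and is not contained in $X$, so it lies in a block $X'\ne X$.

By (\ref{eq:entries}), the first $a$ entries of $X'$ form $P$, and the others lie in
$$
A_{a+1}\cup\dots\cup A_j=\{x_{a+1},\dots,x_{j+t}\}.
$$
If one of these others were some $e\ne u$, then $X$ and $X'$ would both contain $P+u^\mu+e$, which has size $j$.
So they all equal $u$, and gap $j-1$ of $Y$ is open.
On the other hand, $Y':=P+u^\mu+(u+2)$ is contained in $X$.
By (\ref{eq:ends}), $X$ has at least two entries in $[u+2,r]$, so gap $j$ of $Y'$ is open.
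Lemma \ref{lem:exchange} gives $X=X'$. This contradiction proves the claim.

Now count the entries of $X$.
There are $u_1-1\in\{0,1\}$ entries less than $u_1$,
at least $j(s-1)$ entries among $u_1,\dots,u_{s-1}$,
and at least $j$ entries in $[u_s,r]$.
Using $j\ge2$, $s\ge2$ and $u_s=u_1+2(s-1)\ge r-1$, we obtain
\begin{align*}
j+t&\ge u_1-1+js\\
&\ge u_1-1+2j+2(s-2)\\
&=2j+u_s-3\\
&\ge 2j+k-1 && (u_s\ge r-1\ge k+2)\\
&=j+t+1. && (j+k=t+2)
\end{align*}
Therefore (A) is impossible.
\end{proof}

For the remaining lengths we give explicit codes.
The third one extends the example for $t=2$, $n=6$ in \cite{mori}.
The values of $M^t(n)$ below are elementary and are not claimed as new;
see \cite{landjev} for codes of short length.

\begin{lemma}\label{lem:exist}
Let $t\le n\le2t+2$ and $m:=n-t$.
The following code is a perfect $t$-deletion code with $M^t(n)$ codewords:
$$
\begin{cases}
\{0^n\} & \text{if } n=t,\\
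\{0(10)^{m-1}0^{n-2m+1},\ 1^n\} & \text{if } t<n\le2t+1,\\
\{0^n,\ 1^n,\ (01)^{t+1},\ 1^{t+1}0^{t+1}\} & \text{if } n=2t+2.
\end{cases}
$$
\end{lemma}
\begin{proof}
The case $n=t$ is clear.
For $\by\in\B^m$, the greedy embedding of $\by$ into $0101\cdots$ ends at position $m+s$,
where $s$ is the number of repeats of $1\by$.

Let $t<n\le2t+1$, so that $n\ge2m-1$.
We have $s\le m-1$ unless $\by=1^m$.
So the first codeword covers every $\by\ne1^m$, and it has too few ones to cover $1^m$.
The second codeword covers only $1^m$.
Every sequence of length $n$ contains $0^m$ or $1^m$, so $M^t(n)=2$.

Let $n=2t+2=2m-2$.
The codeword $(01)^{t+1}$ covers $\by$ exactly when $s\le m-2$,
that is, when $\by$ is not of the form $1^a0^{m-a}$.
The other three codewords cover the sequences of this form with $a=0$, with $a=m$, and with $0<a<m$, respectively.
Finally, in any $t$-deletion code of this length, at most one codeword contains $0^m$ and at most one contains $1^m$.
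Every other codeword has $t+1$ zeros and $t+1$ ones, so it contains $01^{t+1}$ or $10^{t+1}$.
Hence $M^t(n)=4$.
\end{proof}

The main theorem now follows.
\begin{proof}[Proof of Theorem \ref{thm:main1}]
Perfect codes exist for $t=1$ by Fact \ref{fact:VT}, and for $n\le2t+2$ by Lemma \ref{lem:exist}.
By Theorem \ref{thm:main2}, there are no other parameters. This proves (1).
For $t\ge2$, a perfect code therefore has $n\le2t+2$, and Lemma \ref{lem:exist} gives (2).
\end{proof}

\section{Conclusion and Remarks}\label{sec:5}
Theorem \ref{thm:main1} lists all pairs $(n,t)$ for which a perfect binary deletion code exists.
Its nonexistence part comes from Theorem \ref{thm:main2},
which finds an uncovered sequence among those with at most $t+2$ repeats.
We close with three remarks.

\begin{remark}
Fact \ref{fact:MH} can now be stated without an existence assumption.
For fixed $t$, the lengths of perfect binary $t$-deletion codes are unbounded if and only if $t=1$,
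and in that case their sizes are asymptotic to $M^1(n)\sim2^n/n$.
For $t\ge2$, a perfect code of exactly the optimal size exists at each length in $[t,2t+2]$,
and no perfect code exists at any other length.
For $t=2$, this agrees with the computer search for $n\le7$ in \cite{mori}.
\end{remark}

\begin{remark}
The argument breaks down for VT codes because there are no inner points when $t=1$.
The assumption $n\ge2t+3$ enters only as the inequality $r\ge k+3$.
The binary alphabet is used from Lemma \ref{lem:alt} onward, and nothing is claimed for larger alphabets.
\end{remark}

\begin{remark}
This paper does not decide whether $M^2(n)\sim2^{n+1}/n^2$.
It shows that Levenshtein's bound for two deletions cannot be attained asymptotically by perfect codes,
but it does not exclude codes that leave a vanishing fraction of $\B^{n-2}$ uncovered.
\end{remark}

\end{document}
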